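# Counting the independence structures of max-linear Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the independence structures of max-linear Bayesian networks on $n$ labelled nodes whose innovations have positive densities. Up to a factor $e^{O(n^2)}$, there are $(n/\sqrt{\log n})^{n^2}$ conditional independence structures, whereas $C^\ast$-separation produces only $2^{\Theta(n^2)}$ maxoids. The larger growth rate is already attained on open sets of weights inside one maximal cone of a maxoid fan. Hence these networks need not be generically faithful to $C^\ast$-separation, and no separation criterion on $n$-node graphs with boundedly many edge types describes them all. We also prove that the number of context-specific independence structures is $n^{(1/3+o(1))n^3}$.

## 1. Introduction

Max-linear Bayesian networks (MLBNs) describe how extreme events spread along a directed acyclic graph [9]. Let $\mathcal G$ be a DAG on $V=\{1,\dots,n\}$ with real edge weights $C=(c_{ij})$. On the logarithmic scale, the model is

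$$X_j=\bigvee_{i\in \mathrm{pa}(j)}(c_{ij}+X_i)\vee Z_j .$$

Throughout, the innovations $Z_j$ are independent and have strictly positive densities on $\mathbb R$. This covers Fréchet innovations on the original scale.

Améndola, Klüppelberg, Lauritzen and Tran [5] showed that conditional independence (CI) in an MLBN depends on the weights, and also on the *context*, that is, the observed value of the conditioning variables. This leads to two finite invariants.

- The *CI structure* is the set of valid statements $[I\perp\!\!\!\perp J\mid K]$.
- Each context $X_K=x$ gives a relation consisting of the pairs $(I,J)$ for which $X_I$ and $X_J$ are independent in that context. The *context-specific structure* lists, for every $K$, the relations that occur with positive probability.

We write $\mathsf I(n)$ and $\mathsf S(n)$ for the numbers of CI structures and of context-specific structures of MLBNs on $V$.

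Boege, Ferry, Hollering and Nowell [6] approached the classification of CI structures through *maxoids*, the models defined by $C^\ast$-separation. They showed that the generic maxoids of a DAG index the maximal cones of a polyhedral fan, and they enumerated small cases. For the complete DAGs on $3,4,5,6$ nodes there are $2,9,103,3324$ such cones. Our first result gives the order of growth for maxoids and a much sharper estimate for the CI structures themselves. Logarithms are natural.

**Theorem.** *There are $2^{\Theta(n^2)}$ maxoids on $n$ labelled nodes. For innovations with positive densities, the number of CI structures satisfies*

$$\log \mathsf I(n)=n^2\log n-\tfrac12n^2\log\log n+O(n^2).$$

*The lower bound holds for a single DAG and a single maximal cone of its maxoid fan, counting only structures that occur on open sets of weights.*

Thus almost no CI structure of an MLBN is a maxoid. This corrects the assertion in [6, Theorem 2.2] that $C^\ast$-separation is complete outside a null set of weights. Soundness is not affected. It is known from [5, Section 6] that completeness can fail for a fixed $C$, and the theorem measures the extent of the failure. In particular, the faithfulness hypothesis of the causal discovery algorithm in [3] is not a generic one.

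The gap cannot be closed by passing to mixed graphs. An exact description needs $\Omega(n^2/\log n)$ different labels on pairs of nodes (Corollary 3.5). By comparison, unweighted $\ast$-separation has the same equivalence classes as d-separation [4].

Our second result determines the growth rate at the context-specific level.

**Theorem.** *For innovations with positive densities, the number of context-specific structures satisfies*

$$\tfrac13n^3\log n-O(n^3\log\log n)\le\log\mathsf S(n)\le\tfrac13n^3\log n+O(n^3).$$

We know of no earlier asymptotic results for $\mathsf I(n)$ or $\mathsf S(n)$. Related enumerations concern the polytropes of small MLBNs [2] and tropical order types [1]. Our bound for maxoids is an acyclic analogue of the bounds of Graham, Yao and Yao [11] and Cizma and Linial [8] for shortest path systems. Like theirs, it encodes many comparisons by their sum, an idea that goes back to Chow [7]. Our lower bounds place one parameter at a time, as is usual for order types [10]. The main work is to make nearly every edge weight readable from independence statements, at the greatest possible precision.

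Section 2 puts the independence criteria of [5] into a form suited to counting. Section 3 proves the first theorem and Section 4 the second. Two standard polyhedral facts are recalled in the appendix.

## 2. Dependence and Tropical Minors

The criteria in this section are versions of those in [5, Sections 5 and 6], and Lemma 2.2 is due to Wang and Stoev [12]. We include proofs because the counts depend on the precise form of the inequalities.

A path is *critical* if it has maximal weight among the directed paths with its endpoints. Let $A=(a_{ij})$ be the Kleene star of $C$. So $a_{ii}=0$, and $a_{ij}$ is the weight of a critical path from $i$ to $j$, or $-\infty$ if there is no path. Then

$$X_j=\max_p\,(Z_p+a_{pj}),\qquad a_{ij}\ge a_{ik}+a_{kj}.$$

For finite $a_{ij}$, equality holds exactly when $k$ lies on a critical path from $i$ to $j$.

Fix a set $K$ of *observed* nodes. Write $p\Rightarrow i$ if $p\notin K$, $a_{pi}>-\infty$, and $a_{pi}>a_{pk}+a_{ki}$ for all $k\in K\setminus\{i\}$. In particular, $i\Rightarrow i$ for $i\notin K$. Let $\Gamma$ be the countable additive group generated by the finite entries of $A$.

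**Definition 2.1.** Let $x\in\mathbb R^K$. Two nodes $k,k'\in K$ lie in the same *class* if $x_k-x_{k'}\in\Gamma$. For $p\in V$ put

$$u_p=\min\{x_k-a_{pk}:k\in K,\ a_{pk}>-\infty\},$$

with $\min\emptyset=+\infty$, and let $H_p$ be the set of minimizers. The node $p$ is a *candidate* for a class $B$ if $H_p=B$. We call $x$ a *context* if every class has a candidate.

Let $f_p$ and $F_p$ be the density and the distribution function of $Z_p$. For a context $x$, define a law $\mathbb P_x$ for $Z$ as follows. Independently for each class, *select* one candidate $p$ with probability proportional to $f_p(u_p)/F_p(u_p)$, and set $Z_p=u_p$. Draw each unselected $Z_p$ independently from its law conditioned on $Z_p<u_p$. Under $\mathbb P_x$ we have $X_K=x$.

**Lemma 2.2.** *Almost surely $X_K$ is a context, and $\mathbb P_x$ is a version of the conditional law of $Z$ given $X_K=x$.*

*Proof.* Almost surely no difference $Z_p-Z_q$ with $p\ne q$ lies in $\Gamma$. Then each $k\in K$ has a unique *source* $\sigma(k)$ with $X_k=Z_{\sigma(k)}+a_{\sigma(k)k}$. The fibres of $\sigma$ are the classes, and each source is a candidate for its fibre.

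Fix a map $\sigma$ with image $S$ and put $x_k=Z_{\sigma(k)}+a_{\sigma(k)k}$. The source map equals $\sigma$ exactly when $H_s=\sigma^{-1}(s)$ for $s\in S$ and $Z_p<u_p$ for $p\notin S$. On this event, $X_K$ lies in an affine space parallel to the span of the indicator vectors of the fibres. Using one coordinate $x_k$ from each fibre, its density there is

$$\prod_{s\in S}f_s(u_s)\prod_{p\notin S}F_p(u_p).$$

Maps with the same fibres have equal or disjoint affine spaces. Bayes' formula now gives the selection probabilities. Given $\sigma$ and $x$, the remaining innovations are restricted only by $Z_p<u_p$. ∎

**Definition 2.3.** For a context $x$ and $i\notin K$, put

$$b_i=\max_{B}\ \min_{p\text{ candidate for }B}(u_p+a_{pi}),$$

with $\max\emptyset=-\infty$. A node $p$ is *active for $i$* if $a_{pi}>-\infty$ and $u_p+a_{pi}>b_i$.

The candidates for one class form a *group*, and every other node is a group by itself. For a group $\gamma$, let $Q_\gamma$ be the set of nodes for which some member of $\gamma$ is active. The *dependence graph* $D(x)$ on $V\setminus K$ is the union of the cliques on the sets $Q_\gamma$.

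Call $x$ *regular* if all classes are singletons and $x_k>x_{k'}+a_{k'k}$ for all $k\ne k'$. Then $H_k=\{k\}$ for all $k\in K$, so $x$ is a context. Taking $\sigma=\mathrm{id}$ above shows that a set of regular contexts of positive Lebesgue measure has positive probability.

**Lemma 2.4.** *In every context, $b_i\ge\max_{k\in K}(x_k+a_{ki})$, with equality if $x$ is regular. If $p$ is active for $i$, then $p\Rightarrow i$, and $p$ is active for every node on a critical path from $p$ to $i$, including $p$.*

*Proof.* A candidate $p$ for the class of $k$ satisfies $u_p+a_{pi}\ge u_p+a_{pk}+a_{ki}=x_k+a_{ki}$. In a regular context the candidate $p=k$ gives equality.

If $k\in K$ lies on a critical path from $p$ to $i$, then $u_p+a_{pi}\le x_k+a_{ki}\le b_i$, so $p$ is not active for $i$. The last assertion follows from $b_i\ge b_j+a_{ji}$. ∎

**Proposition 2.5.** *Under $\mathbb P_x$, the vectors $X_I$ and $X_J$ are independent if and only if $D(x)$ has no edge between $I$ and $J$.*

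*Proof.* The innovations of different groups are independent. Since $X_i\ge b_i$, the variable $X_i$ is the maximum of $b_i$ and the terms $Z_p+a_{pi}$ with $p$ active for $i$. This proves "if".

Suppose now that $i$ and $j$ are adjacent but $X_i$ and $X_j$ are independent. For each $t>b_i$ we have $\mathbb P_x(X_i<t)>0$: select minimizing candidates and make all other innovations small. The same holds for $j$, and by independence for both together. Hence every class has a candidate that is active for neither $i$ nor $j$.

Assume first that some $p$ is active for both. Select the candidates just found, so that $p$ is unselected. With positive probability, $X_i=Z_p+a_{pi}$ and $X_j=Z_p+a_{pj}$. The law of $(X_i,X_j)$ therefore has a nonzero atomless part on a line of slope one. By Fubini's theorem, a product measure has no such part.

Otherwise some class $B$ has candidates $p$ and $q$ active for $i$ and $j$, respectively. The event $X_i=u_p+a_{pi}$ has positive probability, as one sees by selecting $p$ for $B$ and minimizing candidates elsewhere. On this event the source $p'$ of $i$ is almost surely selected, because unselected innovations have no atoms. Since $u_{p'}-u_p\in\Gamma$, it is the node selected for $B$, and it is active for $i$. Likewise, the event $X_j=u_q+a_{qj}$ has positive probability and forces that node to be active for $j$. The two events are thus almost surely disjoint, a contradiction. ∎

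The context-specific structure is therefore equivalent to the set of pairs $(K,D)$ with $\mathbb P(D(X_K)=D)>0$.

For distinct $i,j\notin K$, a *fork* is a node $p$ with $p\Rightarrow i$ and $p\Rightarrow j$. A *collider* is a triple $(p,\ell,q)$ with $\ell\in K$ and

$$p\Rightarrow i,\qquad p\Rightarrow\ell,\qquad q\Rightarrow\ell,\qquad q\Rightarrow j.$$

The nodes $i$ and $j$ are $C^\ast$-separated given $K$ exactly when neither exists. Call a collider *effective* if

$$a_{pi}+a_{q\ell}>a_{p\ell}+a_{qi}\qquad\text{and}\qquad a_{qj}+a_{p\ell}>a_{q\ell}+a_{pj}.\tag{2.1}$$

These two tropical minors take the place of the eigenvalue condition in [5, Theorem 6.18].

**Proposition 2.6.** *The statement $[I\perp\!\!\!\perp J\mid K]$ fails if and only if some $i\in I$ and $j\in J$ have a fork or an effective collider.*

*Proof.* If it fails, some $D(x)$ has an edge $ij$ with $i\in I$ and $j\in J$. A node active for both is a fork. Suppose there is none. Then some class $B$ has candidates $p$ and $q$ active for $i$ and $j$, respectively. Let $\ell$ be the first node of $B$ in a topological order.

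If $a_{p\ell}=a_{pk}+a_{k\ell}$ for some $k\in K\setminus\{\ell\}$, then

$$x_k\le x_\ell-a_{k\ell}=u_p+a_{pk}\le x_k.$$

So $k\in B$, contrary to the choice of $\ell$. Hence $p\Rightarrow\ell$, and similarly $q\Rightarrow\ell$. As $q$ is not active for $i$, we have $u_q+a_{qi}\le b_i<u_p+a_{pi}$. Substituting $u_p=x_\ell-a_{p\ell}$ and $u_q=x_\ell-a_{q\ell}$ gives the first inequality in (2.1). The second is symmetric.

Conversely, for a fork put $q=p$ and $z_p=0$. For an effective collider put $z_p=-a_{p\ell}$ and $z_q=-a_{q\ell}$. Make all other $z_r$ sufficiently negative, and let $y_k=\max_r(z_r+a_{rk})$. Then for all $k\in K$,

$$y_k+a_{ki}<z_p+a_{pi},\qquad y_k+a_{kj}<z_q+a_{qj}.$$

In the collider case we also have $y_\ell=0>y_k+a_{k\ell}$ for $k\ne\ell$.

Number the nodes topologically and put $x_k=y_k+\varepsilon k$, except that $x_\ell=0$ in the collider case. For small $\varepsilon>0$, the inequalities $x_k>x_{k'}+a_{k'k}$ hold, and $u_p\ge z_p$ and $u_q\ge z_q$. In the collider case, $H_p=H_q=\{\ell\}$. By Lemma 2.4, $i$ and $j$ are adjacent in every regular context near $x$. These contexts have positive probability. ∎

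**Example 2.7.** Take the five-node DAG with edges $q\to\ell\leftarrow p\to i$ and $q\to k\to i$; compare [5, Section 6]. Its directed paths are unique, so it has just one maxoid. Given $\{k,\ell\}$, the nodes $i$ and $q$ have no fork and exactly one collider, namely $(p,\ell,q)$. They are never $C^\ast$-separated, but

$$[i\perp\!\!\!\perp q\mid k,\ell]\iff c_{pi}+c_{q\ell}\le c_{p\ell}+c_{qk}+c_{ki}.$$

Faithfulness thus fails on a half-space of weights.

## 3. The Number of Conditional Independence Structures

A *query* is a finite nonempty set of vectors in $\mathbb Z^d$. Its *answer* at $w\in\mathbb R^d$ is the subset on which $\langle w,\cdot\rangle$ is maximal.

**Lemma 3.1.** *Consider $N$ queries whose vectors have $\ell_1$-norm at most $L\ge1$. As $w$ varies, there are at most $\bigl(90L^2(1+N/d)\bigr)^d$ lists of answers.*

*Proof.* Given $w$, choose a maximizer $s_\nu$ in each query $\nu$. Consider all differences $s-s_\nu$, where $s$ is a maximizer in query $\nu$, and choose among them a basis $\delta_1,\dots,\delta_r$ of their span. Record the two vectors $\sum s_\nu$ and $\sum\delta_g$.

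Suppose that $w'$, with choices $s'_\nu$ and $\delta'_g$, has the same record. Since $\sum\langle w,s'_\nu\rangle=\sum\langle w,s_\nu\rangle$, each $s'_\nu$ is a maximizer for $w$. Hence $\langle w,\delta'_g\rangle\le0$ for all $g$. These numbers sum to zero, so they all vanish. Every maximizer for $w'$ is therefore a maximizer for $w$, and by symmetry the answers agree.

The recorded vectors have norms at most $NL$ and $2dL$. The number of integer vectors of norm at most $R$ is at most $2^d\binom{R+d}{d}\le(2e(1+R/d))^d$. Multiplying the two bounds proves the lemma. ∎

From now on let $d=\binom n2$. There are at most $3^d$ reachability orders. Once the order is fixed, we regard the finite off-diagonal entries of $A$ as coordinates of a vector in $\mathbb R^d$. The *triangle type* of $A$ consists of the order and the set of equalities $a_{ij}=a_{ik}+a_{kj}$ between finite entries.

**Proposition 3.2.** *There are $2^{O(n^2)}$ triangle types and $2^{\Theta(n^2)}$ maxoids.*

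*Proof.* For each comparable pair, query the maximum of $a_{ij}$ and the sums $a_{ik}+a_{kj}$. Lemma 3.1 with $N\le d$ and $L=2$ gives the first bound. The triangle type determines the relation $\Rightarrow$ for every $K$, and hence the maxoid.

For the lower bound, give weight $-1$ to all edges of a subgraph of the complete DAG. Adjacent nodes are never $C^\ast$-separated. Nonadjacent nodes are d-separated by some set, and hence $C^\ast$-separated by it [5]. This gives $2^d$ distinct maxoids. ∎

Each edge of a network contributes a parameter, but the inequalities (2.1) matter only where an edge is missing. This trade-off produces the second-order term.

**Theorem 3.3.** *We have $\log\mathsf I(n)\le n^2\log n-\frac12n^2\log\log n+O(n^2)$.*

*Proof.* Fix a triangle type. Call a comparable pair *essential* if no critical path between its nodes has an interior node. Let $m$ be the number of essential pairs, and put $r=d-m$. We may assume $m\ge1$. Every finite entry of $A$ is a fixed sum of essential entries, so $A$ lies in a linear space of dimension $m$.

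The triangle type determines all forks and colliders. By Proposition 2.6, it remains to decide (2.1) when $i$ and $j$ have no fork. In that case $q\not\Rightarrow i$. So either $a_{qi}=-\infty$ and the first inequality holds, or $(q,i)$ is a nonessential comparable pair. The same applies to $(p,j)$.

Thus the signs of at most $rn^2$ linear forms determine the CI structure. By Fact A.1, the logarithm of the number of sign vectors is at most

$$m\log\bigl(2e(1+rn^2/m)\bigr)\le(d-r)\log(1+r)+O(n^2),$$

where we used $m\log(n^2/m)=O(n^2)$.

Put $r_0=n^2/\log n$. Then $\log(1+r)\le\log r_0+(1+r)/r_0$, and $d/r_0\le\log r_0$ for large $n$. Therefore

$$(d-r)\log(1+r)\le(d-r)\log r_0+(1+r)\log r_0=(d+1)\log r_0 .$$

Summing over the $2^{O(n^2)}$ triangle types completes the proof. ∎

**Theorem 3.4.** *For large $n$, there are a DAG on $n$ nodes and a maximal cone of its maxoid fan in which at least*

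$$\exp\bigl(n^2\log n-\tfrac12n^2\log\log n-O(n^2)\bigr)$$

*distinct CI structures occur, each on a nonempty open set of weights.*

*Proof.* Put $h=\lfloor n/\log n\rfloor$ and $N=n-2h-1$. The nodes are two sets $R_0,R_1$ of $h$ *roots* each, a *hub* $o$, and *line nodes* $1,\dots,N$. For line nodes $p<i$, let $\lambda(p,i)=\lfloor\log_2(i-p)\rfloor$. The edges are:

- $q\to o$ and $o\to i$, of weight $0$, for all roots $q$ and line nodes $i$;
- $q\to\ell$, of weight $2+\eta_{q\ell}$, for $q\in R_e$ and line nodes $\ell\equiv e\pmod2$;
- $p\to i$, of weight $-n-\lambda(p,i)+\eta_{pi}$, for line nodes $p<i$.

All perturbations will satisfy $|\eta|<1/4$. Every edge is then the unique critical path between its endpoints. The only other critical paths are $q\to o\to i$, where $i$ is not a child of $q$. So all these weights lie in the interior of one maximal cone of the maxoid fan [6].

*Isolating one comparison.* Let $i-p\ge16$, and write $\lambda=\lambda(p,i)$ and $r=2^{\lambda-2}$. Choose a line node $\ell\not\equiv i\pmod 2$ with $p+r\le\ell<p+3r/2$, and a root $q$ that is a parent of $\ell$. There are $hr/4\ge h(i-p)/32$ choices of $(q,\ell)$. Let $K$ consist of the hub, all roots except $q$, the node $\ell$, and all line nodes below $p+r$ except $p$. We claim that

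$$[i\perp\!\!\!\perp q\mid K]\iff\eta_{pi}\le\eta_{p\ell}-\eta_{q\ell}.\tag{3.1}$$

There is no fork, because $q$ has no parents and its critical path to $i$ meets the hub. A collider has the form $(p',\ell',q)$, where $p'<\ell'$ are line nodes, $p'$ is unobserved, and $\ell'$ is an observed child of $q$. The second inequality in (2.1) holds since $a_{p'q}=-\infty$. The first reads

$$\bigl(\lambda(p',\ell')+2-\lambda(p',i)\bigr)+\eta_{p'i}+\eta_{q\ell'}-\eta_{p'\ell'}>0.$$

If $\ell'\ne\ell$, then $p'=p$ and $\lambda(p,\ell')\le\lambda-3$. If $\ell'=\ell$ and $p'\ne p$, then $\ell-p'<r/2$ and $i-p'>2r$, so $\lambda(p',\ell)\le\lambda-4$ and $\lambda(p',i)\ge\lambda-1$. In both cases the integer in brackets is at most $-1$, and the inequality fails. For the remaining collider $(p,\ell,q)$ the integer is zero. This proves (3.1).

*Choosing the weights.* Put $\delta=1/(4n)$ and fix rationally independent $\eta_{q\ell}\in(-\delta,\delta)$. Choose the $\eta_{pi}$ in order of increasing $i-p$, with $|\eta_{pi}|<(i-p)\delta$, keeping all values rationally independent.

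When $(p,i)$ is reached, the thresholds on the right of (3.1) are already fixed. They are distinct and lie in the permitted range. We may place $\eta_{pi}$ in any of the open intervals they cut out, using one value per interval. Two sequences of choices give different CI structures, by (3.1) at the first step where they differ. The logarithm of the number of sequences is at least

$$\sum_{i-p\ge16}\log\frac{h(i-p)}{32}=\binom N2\log(hN)-O(n^2)=n^2\log n-\tfrac12n^2\log\log n-O(n^2).$$

Finally, the truth values of the statements in (3.1) are unchanged in a neighbourhood of each chosen weight matrix. In that neighbourhood the whole CI structure depends on the signs of finitely many linear forms, so it is constant on some open subset. ∎

**Corollary 3.5.** *Suppose that every CI structure of an MLBN on $V$ can be recovered, by a fixed rule, from a labelling of the pairs of nodes with $s$ symbols. Then $s=\Omega(n^2/\log n)$. This remains true if the rule is required only for almost all weights.*

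*Proof.* The number $s^{d}$ of labellings is at least the number of structures in Theorem 3.4. ∎

## 4. The Number of Context-Specific Structures

The constant $1/3$ has a simple origin. A context has $|K|$ coordinates, and activity depends on it through $2(n-|K|)$ numbers $u_p$ and $b_p$. So at most $2n/3$ coordinates matter. They support about $n^{2n/3}$ cycles of inequalities, and each of about $n^2/2$ weights can be compared with that many thresholds.

**Theorem 4.1.** *We have $\log\mathsf S(n)\le\frac13n^3\log n+O(n^3)$.*

*Proof.* Fix the reachability order. We determine the context-specific structure by seven rounds of queries, each depending on the previous answers. All vectors have norm $O(n)$. By Lemma 3.1, a round of $2^{O(n)}$ queries has $2^{O(n^3)}$ outcomes.

*Frames.* Consider a map $\sigma:K\to V$ with all $a_{\sigma(k)k}$ finite. Let $S$ be its image and $B_s$ its fibres. On the event that $\sigma$ is the source map, $z=Z_S$ has a positive density on the open set where $\sigma(k)$ uniquely maximizes $z_s+a_{sk}$ over $s\in S$ for every $k$. For almost every such $z$,

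$$u_p=\min_{s\in S}(z_s+\lambda_{sp}),\qquad\lambda_{sp}=\min_{k\in B_s}(a_{sk}-a_{pk}),$$

$$b_i=\max_{s\in S}(z_s+\mu_{si}),\qquad\mu_{si}=\min_{p\text{ candidate for }B_s}(\lambda_{sp}+a_{pi}).$$

When $u_p$ and $b_i$ are finite, the optima over $S$ are attained at unique nodes $h(p)$ and $g(i)$. Otherwise we leave $h(p)$ or $g(i)$ undefined. The node $p$ is a candidate for $B_s$ exactly when $h(p)=s$ and every $k\in B_s$ attains $\lambda_{sp}$. Call $(\sigma,h,g)$ a *frame*.

We use the following observation. Suppose that a map assigns to each index $j$ the unique maximizer $s$ of $z_s+m_{sj}$. Then it has the unique largest total $m$-weight among maps with the same fibre sizes, because the total contribution of $z$ depends only on those sizes. So $4^n$ queries, one for each vector of fibre sizes, produce a list of at most $4^n$ maps that contains all maps of this kind. The same holds for minimizers.

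Round 1 lists the maps $\sigma$ in this way, for all $K$. Round 2 finds the minimizers in the $\lambda_{sp}$. Round 3 lists the maps $h$, and we discard those that leave a class without a candidate. Round 4 finds the minimizers in the $\mu_{si}$, and round 5 lists the maps $g$.

We now have a list of $2^{O(n)}$ frames that includes all frames of positive probability. For each of them we know the groups, and we know the finite $\lambda_{sp}$ and $\mu_{si}$ as linear forms in $A$.

*Eliminating coordinates.* The set of $z$ with a given frame is defined by strict difference inequalities. In round 6 we query the heaviest simple paths of each such system, and compare its heaviest simple cycle with zero. By Fact A.2, this decides feasibility and describes the projection to the coordinates in

$$M=\{h(p):p\notin K\}\cup\{g(i):i\notin K\}$$

by at most one inequality for each ordered pair. Note that

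$$|M|\le\min\{|K|,\,2(n-|K|)\}\le2n/3.$$

*Activity.* Let $p,i\notin K$ with $a_{pi}$ finite. If $h(p)$ or $g(i)$ is undefined, then $p$ is active for $i$. Otherwise it is active exactly when

$$z_{h(p)}-z_{g(i)}>\mu_{g(i)i}-\lambda_{h(p)p}-a_{pi}.\tag{4.1}$$

Form a multigraph on $M$ with an arc for each inequality of the projection, each inequality (4.1), and each strict reverse of (4.1). In round 7 we ask for the signs of the weights of all its simple cycles, including loops.

The loops decide (4.1) when $h(p)=g(i)$. In the other cases, equality in (4.1) is a null event. By Fact A.2, the answers therefore tell us which activity relations have positive probability. Together with the groups, this determines the context-specific structure.

It remains to count cycles. There are at most $2^{|M|}|M|!$ cyclic sequences of nodes. Let $n_s$ count the $p\notin K$ with $h(p)=s$ together with the $i\notin K$ with $g(i)=s$, so that $\sum_sn_s\le2n$. An arc is specified by naming, at each end, the corresponding $p$ or $i$, or by saying that it comes from the projection. Hence each cyclic sequence supports at most $\prod_s(n_s+1)^2\le4^{2n}$ cycles.

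Round 7 thus has $n^{2n/3}2^{O(n)}$ queries. By Lemma 3.1 it has at most $n^{n^3/3}2^{O(n^3)}$ outcomes. Multiplying over the rounds and the orders proves the theorem. ∎

For the lower bound we build a network in which almost every pair of nodes carries a free weight. A few further edges serve as a ruler against which these weights are measured. We use *rescaling*: replacing $c_{ij}$ by $c_{ij}+\varphi_i-\varphi_j$ corresponds to replacing $X$ and $Z$ by $X-\varphi$ and $Z-\varphi$, so it preserves the context-specific structure.

**Construction 4.2.** Fix $t\ge8$ and $m\ge1$. The *core* has $t$ blocks. Block $s$ contains a *layer* $L_s$ of $m$ nodes, two nodes $0_s$ and $1_s$, and a path

$$0_s\to p^-\to p\to p^+\to1_s$$

for every $p\in L_s$. The edges of these paths are *control edges*, of weight $-1$. The $3m$ nodes $p^-,p,p^+$ are the *inner nodes* of the block. The blocks are joined by two kinds of edges.

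- *Ruler edges* go from every node of $L_s$ to every node of $L_{s+1}$, with weights $-2+\eta_e$. These $\eta_e$ are fixed and rationally independent, and their absolute values sum to less than $1/100$.
- *Data edges* go from every inner node of block $\alpha$ to every inner node of block $\beta$ whenever $\beta\ge\alpha+2$. Their weights are $-3+\eta_e$, where $\eta_e\in(-1/100,1/100)$ is free.

For each such pair $(\alpha,\beta)$ we attach a separate *probe*. Let $\varphi$ equal $1/2$ on block $\alpha$, $-1/2$ on block $\beta$, and $0$ on the other blocks and on this probe. The weights of the probe are specified after rescaling by $\varphi$.

Call $L_s$ *live* if $s\notin\{\alpha,\alpha+1,\beta-1,\beta\}$. Let $s_1<\dots<s_r$ be the indices $s$ for which both $L_s$ and $L_{s+1}$ are live, so that $r\ge t-7$. The probe consists of the following.

1. For each such $s$, there is a node $\rho_s$ with edges to all of $L_{s+1}$, and a node $\tau_s$ with edges from all of $L_s$. These edges have weight $-2$.
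2. There are *links* of weight $-2$ from every inner node of block $\alpha$ to $\tau_{s_1}$, from $\rho_{s_j}$ to $\tau_{s_{j+1}}$ for $j<r$, and from $\rho_{s_r}$ to every inner node of block $\beta$.
3. Each live layer $L_s$ has $\lceil\log_2(m+2)\rceil$ new nodes called *tags*. The nodes of $L_s$, and $\rho_s$ if it exists, have edges to pairwise distinct nonempty sets of these tags. One more tag $\theta$ has edges from all inner nodes of block $\beta$. All these *tag edges* have weight $-3/2$.
4. The tags and the $\tau_s$ are called *receivers*. Each receiver gets a new parent and each $\rho_s$ a new child, joined to it by a control edge of weight $-1$.

The result is a DAG with $t(3m+2)+O(t^3\log(m+2))$ nodes.

Fix a data edge $v\to w$ from block $\alpha$ to block $\beta$. Leave unobserved the live layers, the nodes $v$ and $w$, and the receivers and nodes $\rho_s$ of the probe for $(\alpha,\beta)$. Let $K$ consist of all other nodes.

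Extend $\varphi$ to the other probes. Give it the value $-2$ on their nodes $\rho_s$ and the value $2$ on their receivers, and keep it constant along their control edges. After rescaling by $\varphi$, the following properties can be read off the construction.

**(a)** Control edges weigh $-1$, and all other edges weigh less than $-1.4$.

**(b)** Each unobserved node $p$ other than a receiver has exactly one outgoing control edge, whose head we denote by $p^+$. Each unobserved node $i$ other than a $\rho_s$ has exactly one incoming control edge, whose tail we denote by $i^-$. These nodes are observed and pairwise distinct.

**(c)** Between unobserved nodes, the only paths of positive length and weight at least $-2.4$ are single edges. They are the tag edges, the ruler edges between live layers, the edge $v\to w$, and the edges of items 1 and 2. In particular, these edges are critical. We put $\eta_e=0$ for the edges of items 1 and 2.

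Assign *level* $s$ to $L_s$ and $\rho_s$, and level $s+1$ to $\tau_s$ and the tags of $L_s$. Give $v,w,\theta$ the levels $t+3,t+4,t+5$.

**(d)** An unobserved node other than a receiver has no unobserved parent on its own level or on the next one.

A *tour* is obtained by choosing, for each $s\in\{s_1,\dots,s_r\}$, an ordering $p_1,\dots,p_m$ of $L_s$ and an ordering $i_1,\dots,i_m$ of $L_{s+1}$. Put $p_0=\rho_s$ and $i_{m+1}=\tau_s$.

- The *positive* edges of the tour are $v\to w$ and all $p_j\to i_{j+1}$ with $0\le j\le m$.
- Its *negative* edges are the links between unobserved nodes and all $p_j\to i_j$ with $1\le j\le m$.

If tails and heads are treated as separate copies of the nodes, these edges form one cycle with alternating signs. Let $\Sigma$ be the total weight of the positive edges minus that of the negative edges. It equals the corresponding signed sum of the $\eta_e$.

A graph on $V\setminus K$ *fits* the tour if it has the following three properties.

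1. Nodes whose levels differ by at least two are nonadjacent.
2. A node of $L_s\cup\{\rho_s\}$ is adjacent to a tag of the live layer $L_s$ exactly when it is a parent of that tag. Also, $w$ is adjacent to $\theta$.
3. The endpoints of positive edges are adjacent, and those of negative edges are not.

**Lemma 4.3.** *The graph $D(X_K)$ fits the tour with positive probability if and only if $\Sigma>0$.*

*Proof.* "If": Suppose that $|x_k|<1/20$ for all $k$. By (a), almost every such $x$ is regular. By (a), (b) and Lemma 2.4,

$$H_p=\{p^+\},\qquad u_p=x_{p^+}+1,\qquad b_i=x_{i^-}-1$$

whenever $p^+$ and $i^-$ are defined. So no group contains two unobserved nodes, and $p$ is active for a descendant $i\ne p$ exactly when

$$a_{pi}+2+x_{p^+}-x_{i^-}>0.$$

This holds for all tag edges, and it can hold only for the edges in (c).

Let the tour have $N$ edges. For each of its edges $e=(p\to i)$, impose

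$$\eta_e+x_{p^+}-x_{i^-}=\pm\Sigma/N,$$

using the sign of $e$. The only compatibility condition is the alternating sum around the cycle, which holds by the definition of $\Sigma$. Setting one unknown to zero gives a solution with all entries below $4/100$ in absolute value. Set the remaining coordinates to zero.

In every regular context near this point, positive edges are active and negative edges, including the links, are not. Hence each nonempty $Q_\gamma$ consists of one node $p$ and some children of $p$ on the next level. This gives property 1. It also shows that adjacency between consecutive levels is the same as activity, which gives properties 2 and 3.

"Only if": Let $x$ be any context for which $D(x)$ fits. Write $\gamma(p)$ for the group of $p$. We first prove the following claim.

> If $p$ is not a receiver and is adjacent to a node $i$ on the next level, then $p,i\in Q_{\gamma(p)}$.

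Choose $\gamma$ with $p,i\in Q_\gamma$, and $q\in\gamma$ active for $p$. If $q\ne p$, then by Lemma 2.4 the clique $Q_\gamma$ contains a parent of $p$. By property 1, this parent lies on the level of $p$ or of $i$, contradicting (d). So $q=p$, which proves the claim.

Now let $p\to i$ be positive. By the claim, some $q\in\gamma(p)$ is active for $i$. Suppose that $q\ne p$. Then $q$ is a candidate, so it has an observed descendant and is not a receiver. Since $q\in Q_{\gamma(p)}$, it lies on the level of $p$ or of $i$.

In the first case, the claim shows that $p$ and $q$ have the same neighbours on the next level. This contradicts property 2. In the second case, $q$ is adjacent to a tag two levels above $p$. By the claim, this tag lies in $Q_{\gamma(p)}$ and is adjacent to $p$, contradicting property 1. Therefore $q=p$, and

$$u_p+a_{pi}>b_i\qquad\text{for every positive edge }p\to i.$$

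If $p$ is active for $i\ne p$, then $p$ and $i$ are adjacent, by Lemma 2.4. Hence

$$u_p+a_{pi}\le b_i\qquad\text{for every negative edge }p\to i.$$

All these $u_p$ and $b_i$ are finite by (b), and they cancel in the alternating sum. By (c), what remains is $\Sigma>0$. ∎

**Theorem 4.4.** *We have $\log\mathsf S(n)\ge\frac13n^3\log n-O(n^3\log\log n)$.*

*Proof.* For a data edge $v\to w$ and a tour, write $\Sigma=\eta_{vw}-T$. The threshold $T$ is a signed sum of ruler perturbations. It lies in $(-1/100,1/100)$ and does not depend on any data edge.

Between two consecutive live layers, the ruler edges of the tour form a Hamiltonian path, which determines both orderings. By rational independence, the $(m!)^{2r}$ tours have distinct thresholds. By Lemma 4.3, the context-specific structure determines which of them lie below $\eta_{vw}$.

There are $9m^2\binom{t-1}{2}$ data edges, and their weights can be chosen independently. Hence the logarithm of the number of structures is at least

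$$9m^2\binom{t-1}{2}\cdot2(t-7)\log m!\,.$$

Take $t=\lceil\log n\rceil$ and the largest $m$ for which the construction has at most $n$ nodes, and add isolated nodes if necessary. Then $3mt=n-O(\log^4n)$, and the displayed quantity is $\frac13n^3\log n-O(n^3\log\log n)$. ∎

**Remark 4.5.** The source maps $V\to V$ of positive probability are the *impact graphs* of [5]. They are determined by round 1 in the proof of Theorem 4.1 and one round of feasibility queries. So there are only $2^{O(n^3)}$ families of impact graphs. By Theorem 4.4, some one family is shared by networks with $n^{(1/3-o(1))n^3}$ different context-specific structures.

Our methods do not give the leading constant for the maxoids themselves.

**Problem 4.6.** Let $\mathsf M(n)$ be the number of maxoids on $n$ nodes. Does $n^{-2}\log\mathsf M(n)$ converge, and if so, to what value?

## References

[1] X. Allamigeon, Y. Chen, S. Gaubert and X. Goaoc. The number of tropical order types and coherent matching fields. arXiv:2610.40622, 2026.

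[2] C. Améndola and K. Ferry. Tropical combinatorics of max-linear Bayesian networks. arXiv:2411.10394, 2024.

[3] C. Améndola, B. Hollering and F. Nowell. A PC algorithm for max-linear Bayesian networks. arXiv:2508.13967, 2025.

[4] C. Améndola, B. Hollering, S. Sullivant and N. Tran. Markov equivalence of max-linear Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1746–1755, 2021.

[5] C. Améndola, C. Klüppelberg, S. Lauritzen and N. M. Tran. Conditional independence in max-linear Bayesian networks. *Ann. Appl. Probab.* 32:1–45, 2022.

[6] T. Boege, K. Ferry, B. Hollering and F. Nowell. Polyhedral aspects of maxoids. arXiv:2504.21068, 2025.

[7] C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, 34–38, 1961.

[8] D. Cizma and N. Linial. On the number of path systems. Preprint, 2025.

[9] N. Gissibl and C. Klüppelberg. Max-linear models on directed acyclic graphs. *Bernoulli* 24:2693–2720, 2018.

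[10] J. E. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.* 1:219–227, 1986.

[11] R. L. Graham, A. C. Yao and F. F. Yao. Information bounds are weak in the shortest distance problem. *J. ACM* 27:428–444, 1980.

[12] Y. Wang and S. A. Stoev. Conditional sampling for spectrally discrete max-stable random fields. *Adv. Appl. Probab.* 43:461–483, 2011.

## A. Arrangements and Difference Inequalities

**Fact A.1.** *A list of $N$ linear forms on $\mathbb R^m$, with $m\ge1$, has at most*

$$\sum_{s\le m}2^s\binom Ns\le\bigl(2e(1+N/m)\bigr)^m$$

*sign vectors in $\{-,0,+\}^N$.*

Indeed, adding one hyperplane at a time shows that the maximal number satisfies $f(N,m)\le f(N-1,m)+2f(N-1,m-1)$.

**Fact A.2.** *Represent a finite system of inequalities $z_{s'}-z_s>w$ by arcs $s\to s'$ of weight $w$. The system is feasible if and only if every simple directed cycle has negative weight. In that case, its projection to a set $M$ of coordinates is defined by $z_{s'}-z_s>w^\ast_{ss'}$ for distinct $s,s'\in M$. Here $w^\ast_{ss'}$ is the largest weight of a simple path from $s$ to $s'$, or $-\infty$ if there is none.*

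Both statements follow from Fourier–Motzkin elimination. Removing a coordinate replaces each pair of an incoming and an outgoing arc by a single arc carrying the sum of their weights.
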